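# A Short Proof of the Optimal V-robustness of Huber Estimators

Claude

*Autonomous unpublished manuscript*

**Summary.** Rousseeuw (1981) showed that, at the normal location model with known scale, every bound $k>2$ on the change-of-variance sensitivity singles out a Huber estimator as the unique most efficient member of his class of M-estimators. A short, self-contained proof is given. One monotone auxiliary function bounds every competitor, and one integral inequality then yields both optimality and uniqueness.

## 1. Introduction and Definitions

The estimators of Huber (1964) minimize the asymptotic variance at the normal distribution under a bound on the influence curve (Hampel, 1968). Rousseeuw (1981, Theorem 2) proved that they also do so under an upper bound on the change-of-variance curve. He first shows that a competitor which exceeds Huber's truncation level must stay above it, and then reaches a contradiction by integrating a differential inequality with the inverse hyperbolic cotangent. The argument is run again for uniqueness. In the later treatment (Rousseeuw, 1982; Hampel et al., 1986, Sect. 2.5), the same two steps give a sharp inequality between the two sensitivities, which reduces the problem to Hampel's optimality theorem. (These two later texts are described from memory; no proof below depends on them.)

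This note makes two simplifications. In Sect. 2 both steps of the analytic argument are replaced by the monotonicity of a single function, $x+c/(\psi(x)-b)$. In Sect. 3 we normalize the numerator of the asymptotic variance instead of its denominator. Optimality and uniqueness then follow together, without an appeal to Hampel's theorem. The results are Rousseeuw's, and two ingredients are classical. Taking a reciprocal is the usual way to see that positive solutions of $u'\geq u^2$ blow up. The pointwise least squares comparison in Sect. 3 is Hampel's device, also used by Rousseeuw.

We keep the setting of Rousseeuw (1981). Let $\Phi$ be the standard normal distribution, and let $\Psi$ be the set of functions $\psi:\mathbb R\to\mathbb R$ such that:

(i) $\psi$ is continuous, odd, and nonnegative on $[0,\infty)$;

(ii) $\psi$ is continuously differentiable outside a finite symmetric set $D(\psi)$;

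(iii) $A(\psi):=\int\psi^2\,d\Phi$ is finite;

(iv) $B(\psi):=\int\psi'\,d\Phi$ satisfies $0<B(\psi)=\int x\psi(x)\,d\Phi(x)<\infty$.

By (iv), $A(\psi)>0$. The M-estimator defined by $\psi$ has *asymptotic variance* and *gross-error sensitivity*

$$V(\psi,\Phi)=\frac{A(\psi)}{B^2(\psi)},\qquad \gamma^*(\psi)=\frac{\sup|\psi|}{B(\psi)},$$

and its *change-of-variance sensitivity* is

$$\kappa^*(\psi)=\sup_{x\notin D(\psi)}\left(1+\frac{\psi^2(x)}{A(\psi)}-\frac{2\psi'(x)}{B(\psi)}\right). \tag{1.1}$$

All three are unchanged when $\psi$ is multiplied by a positive constant. The estimator is called *B-robust* if $\gamma^*(\psi)$ is finite, and *V-robust* if $\kappa^*(\psi)$ is finite.

## 2. From V-robustness to B-robustness

**Theorem 1.** *Let $\psi\in\Psi$ and $b>0$. If $\kappa^*(\psi)\leq 1+b^2/A(\psi)$, then $|\psi|\leq b$ everywhere. In particular, every V-robust $\psi\in\Psi$ is B-robust.*

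*Proof.* Put $c=2A(\psi)/B(\psi)>0$. By (1.1), the hypothesis says that $c\psi'\geq\psi^2-b^2$ outside $D(\psi)$. As $\psi$ is odd, it suffices to show that the open set $\{\psi>b\}$ is empty. Suppose it has a component $(p,q)$, where $q\leq\infty$. On this interval the function

$$h(x)=x+\frac{c}{\psi(x)-b}$$

is continuous, and outside the finite set $D(\psi)$ it satisfies

$$h'=1-\frac{c\psi'}{(\psi-b)^2}\leq 1-\frac{\psi+b}{\psi-b}<0.$$

So $h$ is decreasing. But $h(x)\to+\infty$ as $x\uparrow q$, because either $q=\infty$ or $\psi(q)=b$. This is a contradiction. ∎

## 3. Optimal V-robustness of the Huber Estimators

For $b>0$, Huber's function $\psi_b(x)=\max(-b,\min(x,b))$ sends $x$ to the unique nearest point of $[-b,b]$. It belongs to $\Psi$, with $D(\psi_b)=\{-b,b\}$; condition (iv) is an integration by parts.

**Theorem 2** (Rousseeuw). *Let $k>2$. Exactly one $b>0$ satisfies $\kappa^*(\psi_b)=k$. For this $b$, every $\psi\in\Psi$ with $\kappa^*(\psi)\leq k$ has*

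$$V(\psi,\Phi)\geq V(\psi_b,\Phi),$$

*with equality if and only if $\psi$ is a positive multiple of $\psi_b$.*

*Proof.* 1. We have $\psi_b^2\leq b^2$ and $\psi_b'\geq0$, with equality in both for $|x|>b$. Hence $\kappa^*(\psi_b)=1+b^2/A(\psi_b)$. The ratio

$$A(\psi_b)/b^2=\int\min(x^2/b^2,1)\,d\Phi(x) \tag{3.1}$$

is strictly decreasing in $b$. By dominated convergence it is continuous, with limit $1$ as $b\downarrow0$ and limit $0$ as $b\to\infty$. It therefore takes the value $1/(k-1)$ exactly once, which determines $b$.

2. Let $\kappa^*(\psi)\leq k$, and rescale $\psi$ so that $A(\psi)=A(\psi_b)$. Then $k=1+b^2/A(\psi)$, so $\psi$ takes its values in $[-b,b]$ by Theorem 1. Expanding the squares with (iv), and using the nearest point property, we get

$$2B(\psi_b)-2B(\psi)=\int\left[(x-\psi(x))^2-(x-\psi_b(x))^2\right]d\Phi(x)\geq0. \tag{3.2}$$

The integrand is continuous, and positive wherever $\psi(x)\neq\psi_b(x)$, so equality holds exactly when $\psi=\psi_b$. Since $V=A/B^2$ with $B>0$, and the two numerators agree, the theorem follows. ∎

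*Remark.* The proof also covers the extension of Theorem 2 to other models, stated at the end of Rousseeuw (1981). Let $G$ have a positive, symmetric, twice continuously differentiable density $g$. Assume that $\Lambda=-g'/g$ satisfies $\Lambda'>0$ and $I:=\int\Lambda^2\,dG=\int\Lambda'\,dG<\infty$. Replace $\Phi$ by $G$ in the definitions, and replace the factor $x$ in (iv) by $\Lambda(x)$. Theorem 1 holds as it stands, since its proof uses the model only through the positive constants $A(\psi)$ and $B(\psi)$.

Put $L=\sup\Lambda\leq\infty$. For $0<b<L$ the function $\psi_b\circ\Lambda$ lies in $\Psi$. Indeed, $g$ is integrable and decreasing on $(0,\infty)$, so it tends to $0$ and the integration by parts in (iv) has no boundary term. Now repeat the proof of Theorem 2 with $\psi_b\circ\Lambda$ in place of $\psi_b$. The integral in (3.1) becomes $\int\min(\Lambda^2/b^2,1)\,dG$, which decreases strictly and continuously from $1$ to $I/L^2$ on $0<b<L$. The integrand in (3.2) becomes $(\Lambda-\psi)^2-(\Lambda-\psi_b\circ\Lambda)^2$. Thus Theorem 2 holds at $G$, with solutions $\psi_b\circ\Lambda$ and $0<b<L$, whenever $2<k<1+L^2/I$.

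The upper endpoint equals $\kappa^*(\Lambda)$, as in Rousseeuw's statement. For $\Lambda'>0$ gives $\kappa^*(\Lambda)\leq1+L^2/I$, while Theorem 1 gives $\kappa^*(\Lambda)>1+b^2/I$ for every $b\in(0,L)$.
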